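# A Black-Box Approach to Simultaneous Minimax and Instance Optimality in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic tabular reinforcement learning has two standard notions of optimal regret: the minimax regret over all MDPs, and the Graves–Lai bound $c(M)\log T$ on a fixed MDP $M$. They have so far been attained by different algorithms, and the second only under a unique optimal policy. We show that there is no first-order trade-off between them. We give a reduction that turns any algorithm into an anytime algorithm with regret $(c(M)+o(1))\log T$ on every MDP with bounded rewards, including MDPs with ties and unreachable states. A worst-case bound of the original algorithm is preserved at every $T$, up to a factor arbitrarily close to one. When $T$ is known, the worst-case regret exceeds the exact minimax value by only $O(\log^2T)$. The analysis also proves, for these models, a conjecture of Dong and Ma that two forms of the Graves–Lai program have the same value. Finally, we show that the corresponding anytime statement is false for average-reward MDPs.

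## 1 Introduction

### 1.1 Overview

A learner interacts for $T$ episodes with an unknown Markov decision process (MDP) that has $S$ states per step, $A$ actions and horizon $H$. In the worst case, the best possible regret is $\sqrt{SAH^3T}$ up to logarithmic factors (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). On a fixed MDP $M$, every consistent algorithm has regret at least $(c(M)-o(1))\log T$, where $c(M)$ is the value of an optimization problem (Graves and Lai, 1997; Tirinzoni et al., 2021). An algorithm that matches this constant is called *instance-optimal*.

Neither guarantee implies the other, and Jun and Zhang (2020) observed that following the instance-optimal exploration plan can give linear worst-case regret. Algorithms with both guarantees exist for multi-armed bandits and, up to logarithmic factors, for linear bandits. For tabular reinforcement learning, to our knowledge, it has remained open whether one algorithm can have both. We show that it can, and that even the leading constant of the minimax regret can be kept.

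### 1.2 An Illustrative Example

Let $H=2$. In the initial state, action $a$ has mean reward $0.8$ and action $b$ has mean reward $0.2$. Both lead to a state $y$ with a single action, except that $a$ leads with probability $p$ to a state $y'$ with two actions. When $p=0$, the choice at $y'$ is irrelevant and cannot be learned.

The usual route to instance optimality is to test for $n=\mathrm{polylog}(T)$ episodes and then commit to one policy. Suppose that a rule does this when $p=0$. For $p=1/n$, with constant probability it never sees $y'$ and commits in the same way. For one of the two orderings of the actions at $y'$, its regret is then of order $T/n$. If the rule instead waits until a single policy is provably optimal, it waits forever when $p=0$.

Our algorithm proves only that $b$ can be deleted. It leaves both actions at $y'$ to a minimax algorithm, which incurs no regret when $p=0$ and keeps learning when $p>0$.

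### 1.3 Main Contributions and Organization

**1. A reduction that applies to any algorithm.** Section 4 turns an arbitrary algorithm Base into an algorithm Prune(Base) with a parameter $\varepsilon\in(0,1]$.

**Theorem 1 (Simultaneous optimality).** *Let $M$ be any MDP in the bounded-reward model of Section 2.*

*(a) The regret of Prune(Base) satisfies $\lim_{T\to\infty}\mathrm{Reg}_M(T)/\log T=c(M)$.*

*(b) Suppose that Base has regret at most $B(t)$ after $t$ episodes, for all $t$, on $M$ and on every MDP obtained from $M$ by deleting suboptimal actions. If $B(t)/\sqrt t$ is nondecreasing, then for every $T$,*
$$\mathrm{Reg}_M(T)\le(1+\varepsilon_T)B(T)+\varepsilon(1+\log^2T).$$
*Here $\varepsilon_T\le\varepsilon$ depends only on $\varepsilon$ and $T$, and $\varepsilon_T\to0$.*

*With Gaussian rewards, (b) holds for all $M$, and (a) holds whenever the mean rewards met by optimal policies are below $1$.*

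**2. No uniqueness or reachability assumption.** The optimal policy is non-unique as soon as it avoids a state with several actions. Theorem 1 covers such MDPs, as well as exact ties.

**3. The Graves–Lai programs coincide.** Section 5 shows that ruling out ties costs no more than ruling out strictly better policies. This gives the equality conjectured by Dong and Ma (2023) for our reward models.

**4. Episodes are needed.** Section 6 gives a four-state average-reward problem on which no anytime algorithm is both instance-optimal and $O(\sqrt T)$ in the worst case.

## 2 Problem Formulation

The states form layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$ of size at most $S$, followed by a terminal state. State $x$ has a set $\mathcal A_x$ of at most $A$ actions, and $\mathcal Z$ is the set of state-action pairs. An MDP $M=(P_z)_{z\in\mathcal Z}$ specifies, for each pair, the joint law $P_z$ of the reward and the next state. The learner knows the class $\mathcal M$, which is one of the following.

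* **Bounded rewards.** $P_z$ is any law whose reward lies in a given nonempty closed set $\mathcal R_z\subseteq[0,1]$. The class may or may not require the reward and the next state to be independent. This includes arbitrary rewards in $[0,1]$, Bernoulli rewards and known rewards.
* **Gaussian rewards.** The reward is $\mathcal N(\mu_z,1)$ with $\mu_z\in[0,1]$. It is independent of the next state, whose law is arbitrary.

Let $\Pi$ be the finite set of deterministic Markov policies. We write $M(\pi)$ for the law of a trajectory, including its rewards, and $d_M^\pi(z)$ for the probability that it contains $z$. The value functions are $V^\pi_M$, $V^*_M$ and $Q_M^*$, with the argument omitted at $x_1$. Put
$$\mathrm{gap}_M(x,a)=V_M^*(x)-Q_M^*(x,a),\qquad \Delta_M(\pi)=V^*_M-V^\pi_M\in[0,H].$$
Let $\Pi^*(M)$ be the set of optimal policies, and let $\mathcal Z^*(M)$ be the set of pairs that some optimal policy plays with positive probability. We call $M$ *regular* if the rewards are bounded, or if they are Gaussian with $\mu_z<1$ on $\mathcal Z^*(M)$.

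In episode $t$ the learner chooses $\pi_t\in\Pi$ and observes a trajectory. Its regret is $\mathrm{Reg}_M(T)=\mathbb E\sum_{t\le T}\Delta_M(\pi_t)$. It is *consistent* if $\mathrm{Reg}_M(T)=o(T^a)$ for all $a>0$ and $M\in\mathcal M$.

For $\eta\in[0,\infty)^\Pi$ define, with $0\cdot\infty=0$,
$$I_\eta(M,M')=\sum_\pi\eta_\pi\,\mathrm{KL}\big(M(\pi)\,\|\,M'(\pi)\big).$$
For a set $\mathcal F\subseteq\mathcal M$ let
$$c(M;\mathcal F)=\inf\Big\{\sum_\pi\eta_\pi\Delta_M(\pi):\ I_\eta(M,M')\ge1\text{ for all }M'\in\mathcal F\Big\}.$$
The Graves–Lai constant is $c(M)=c(M;\mathrm{Conf}(M))$, where the *confusing* MDPs are
$$\mathrm{Conf}(M)=\{M'\in\mathcal M:\ P'_z=P_z\text{ on }\mathcal Z^*(M),\ V^*_{M'}>V^*_M\}.$$

**Proposition 1 (Lower bound).** *Every consistent algorithm has $\liminf_T\mathrm{Reg}_M(T)/\log T\ge c(M)$ for all $M\in\mathcal M$. This also holds if the algorithm is told $T$.*

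This bound is classical (Lai and Robbins, 1985; Graves and Lai, 1997). Appendix A gives a short proof that allows ties.

## 3 Related Work

**Minimax and gap-dependent regret.** Zhang et al. (2024) obtain regret $\tilde O(\sqrt{SAH^3T})$ for all $T$; see Zamir et al. (2026) on the remaining logarithmic gap. Simchowitz and Jamieson (2019) combine near-minimax regret with a logarithmic bound in terms of inverse gaps, and Xu et al. (2021) refine the gap dependence. These bounds do not match $c(M)$ in general (Tirinzoni et al., 2021).

**Instance-optimal reinforcement learning.** The closest works are Dong and Ma (2023) and Wagenmaker and Foster (2023). The first attains the Graves–Lai constant in tabular MDPs, and the second approaches it with polynomial lower-order terms. Both assume a unique optimal policy, and we know of no minimax guarantee for either. Our trials use the estimate-then-verify design of Kiefer and Sacks (1963), Lattimore and Szepesvári (2017), and Dong and Ma. Average-reward MDPs are treated by Boone and Maillard (2025) and Boone (2025).

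**Simultaneous optimality in bandits.** Ménard and Garivier (2017) and Garivier et al. (2022) attain the instance-optimal constant together with the minimax regret up to a numerical factor. Kirschner et al. (2021) treat linear bandits, up to logarithmic factors in the worst case. For $H=1$, our reduction removes the numerical factor.

**Filtering actions.** Running an arbitrary algorithm on the actions that pass a statistical filter is a technique of Gupta et al. (2018) for structured bandits. Action elimination in MDPs goes back to Even-Dar et al. (2006). Here the evidence for deleting actions is collected by a separate experiment of asymptotically minimal cost. We also use test supermartingales (Ramdas et al., 2023) and a randomly shifted restart schedule, a standard device in online algorithms (Kao et al., 1996).

## 4 Proposed Algorithm: Prune(Base)

**Definition 1 (Mask).** A *mask* $\mathcal C$ assigns a nonempty set $\mathcal C(x)\subseteq\mathcal A_x$ to every state. The other actions are *deleted*. We write $M|\mathcal C$ for the resulting MDP, $\Pi_{\mathcal C}$ for its policies, and $\mathfrak C$ for the finite set of all masks.

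**Definition 2 (Valid and pure masks).** A mask is *valid* for $M$ if every deleted pair has $\mathrm{gap}_M>0$. It is *pure* for $M$ if $\Pi_{\mathcal C}\subseteq\Pi^*(M)$. We let $\mathcal F(\mathcal C)$ be the set of MDPs in $\mathcal M$ for which $\mathcal C$ is not valid.

A valid mask leaves $V_M^*$ unchanged at every state. Under a pure mask, every algorithm has zero regret.

**Step 1: Running a trial.** A trial of level $m\ge1$ uses fresh episodes, and either returns a mask or abstains. Round each reward to a nearest point of $\{i/m:|i|\le m^2\}$. A rounded trajectory takes at most $J_m=(|\mathcal Z|(2m^2+1))^H$ values. Write $M_m(\pi)$ for its law, and set $n_m=m^6J_m$ and $\ell_m=mn_m$.

1. *Pilot.* Play every policy $n_m$ times. Let $\hat q_\pi$ be the empirical law of its rounded trajectories and $\hat V_\pi$ its average unrounded return. Put $\hat\Delta_\pi=\max_{\pi'}\hat V_{\pi'}-\hat V_\pi$ and $\hat\Pi=\{\pi:\hat\Delta_\pi\le1/m\}$.

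2. *Proposal.* Consider the pilot trajectories of the policies in $\hat\Pi$. At each state they visit, keep the actions they play there. At every other state, keep all actions. Call this mask $\hat{\mathcal C}$. Abstain unless $\Pi_{\hat{\mathcal C}}\subseteq\hat\Pi$.

3. *Allocation.* Minimize $\sum_\pi\eta_\pi\hat\Delta_\pi$ over $\eta\in\{1/m,2/m,\dots,m\}^\Pi$, subject to $\eta_\pi=m$ on $\hat\Pi$ and
$$\sum_\pi\eta_\pi\inf_{q:\ \mathrm{TV}(q,\hat q_\pi)\le1/m}\mathrm{KL}\big(q\,\|\,M'_m(\pi)\big)\ge1\quad\text{for all }M'\in\mathcal F(\hat{\mathcal C}).\tag{1}$$
Abstain if there is no feasible point.

4. *Replication.* Play each $\pi$ another $\eta_\pi\ell_m$ times. Return $\hat{\mathcal C}$ if, for every $\pi$, the new empirical law is within $1/m$ of $\hat q_\pi$ in total variation and the new average return is within $1/m$ of $\hat V_\pi$. Otherwise abstain.

The trial lasts at most $N_m=|\Pi|(n_m+m\ell_m)$ episodes.

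**Step 2: Scoring the masks.** The $k$-th trial has level $m_k=\max\{m:N_m\le N_1k^{1/3}\}$. Thus $m_k\to\infty$, and the first $k$ trials last at most $N_1k^{4/3}$ episodes. The score of a mask after $k$ trials is
$$L_{\mathcal C}(k)=\sum_{i\le k}\big(\ell_{m_i}\mathbf 1\{\text{trial }i\text{ returns }\mathcal C\}-\log2\big).$$

**Step 3: Running Base under a mask.** Let $\phi(t)=\varepsilon(\sqrt{1+\log t}-1)$ for $t\ge1$. Draw $U$ uniformly from $[0,1)$, and set $\tau_0=1$ and $\tau_j=\phi^{-1}(j-U)$ for $j\ge1$. Epoch $j$ has the score threshold and trial budget
$$\gamma_j=\log\frac{2^j|\mathfrak C|H\tau_{j+1}}{\varepsilon},\qquad k_j=\Big\lfloor\Big(\frac{\varepsilon\log^2\tau_j}{HN_1}\Big)^{3/4}\Big\rfloor.$$

> **Algorithm 1: Prune(Base).** For $j=0,1,2,\dots$:
>
> 1. While no score has ever reached $\gamma_j$ and fewer than $k_j$ trials have been run in total, run the next trial.
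> 2. Let $\mathcal C_j$ be a mask whose score has reached $\gamma_j$. If there is none, let $\mathcal C_j$ keep all actions.
> 3. Run a fresh copy of Base on $M|\mathcal C_j$, for one episode per integer in $[\tau_j,\tau_{j+1})$.

**Remark 1 (Base needs no modification).** Suppose that the admissible laws at $(x,a)$ do not depend on $a$. Replacing each deleted action by a copy of a retained one then produces another member of $\mathcal M$. Any algorithm for $\mathcal M$ can therefore be run on $M|\mathcal C$ with its worst-case bound intact.

**Remark 2 (Computation).** A trial enumerates $\Pi$ and solves a nonconvex problem. We make no claim of computational efficiency.

## 5 Regret Analysis and Insights

### 5.1 The Correct Mask and Its Price

Fix $M$. Let $\mathcal C^*$ keep the actions in $\mathcal Z^*(M)$ at each state that an optimal policy reaches with positive probability, and all actions elsewhere. This mask is valid and pure (Lemma 1). The price of certifying its validity is
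$$\bar c(M)=c(M;\mathcal F(\mathcal C^*)).$$

The set $\mathcal F(\mathcal C^*)$ is larger than $\mathrm{Conf}(M)$. It contains MDPs that differ from $M$ on $\mathcal Z^*(M)$, and MDPs in which a deleted action merely ties. A guarantee that is uniform over $\mathcal M$ has to contend with MDPs arbitrarily close to both kinds. The next result says that excluding them costs nothing extra. Let $\mathrm{Alt}(M)=\{M':\Pi^*(M')\cap\Pi^*(M)=\emptyset\}$.

**Theorem 2 (The programs coincide).** *For every $M$,*
$$c(M)\le c(M;\mathrm{Alt}(M))\le\bar c(M)<\infty.$$
*If $M$ is regular, the three constants are equal.*

The middle constant is the program of Dong and Ma (2023) and Wagenmaker and Foster (2023). Dong and Ma conjectured that in tabular MDPs it equals the first one, which is the lower bound of Tirinzoni et al. (2021).

Regularity cannot be dropped from Theorem 2. For two Gaussian arms with means $(1,0)$, no MDP is confusing, so $c(M)=0$. The alternatives $(1-\delta,1)$ give $c(M;\mathrm{Alt}(M))\ge2$.

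### 5.2 Upper Bounds on Regret

**Theorem 3 (Regret at every time).** *Let $B:[1,\infty)\to[0,\infty)$ be nondecreasing. Suppose that Base has regret at most $B(t)$ after $t$ episodes on $M|\mathcal C$, for every $t$ and every mask $\mathcal C$ valid for $M$. Then for all $T$,*
$$\mathrm{Reg}_M(T)\le B(T)+\int_1^T\frac{\varepsilon B(t)}{2t\sqrt{1+\log t}}\,dt+\varepsilon(1+\log^2T).$$

**Theorem 4 (Asymptotic regret).** *For every Base and every $M$, $\limsup_T\mathrm{Reg}_M(T)/\log T\le\bar c(M)$.*

Theorems 2 and 4 show that Prune(Base) is consistent, and together with Proposition 1 they give Theorem 1(a). Inserting $B(t)\le B(T)\sqrt{t/T}$ in Theorem 3 gives Theorem 1(b), with
$$\varepsilon_T=\frac{\varepsilon}{2\sqrt T}\int_1^T\frac{dt}{\sqrt{t(1+\log t)}}.$$

**Corollary 1 (Minimax regret).** *Assume the setting of Remark 1.*

*(i) Suppose that Base has worst-case regret at most $B(T)$ for all $T$, where $B(T)/\sqrt T$ is nondecreasing and at least $1$. Then Prune(Base) is instance-optimal at every regular $M$. Its worst-case regret is at most $(1+4\varepsilon)B(T)$ for all $T$, and at most $(1+o(1))B(T)$ as $T\to\infty$.*

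*(ii) Let $\mathfrak M_T$ be the exact minimax regret for $T$ episodes. There is an algorithm that is told $T$, is instance-optimal at every regular $M$, and has worst-case regret at most $\mathfrak M_T+\varepsilon(2+\log^2T)$ for every $T$.*

### 5.3 Proof Sketch

The full proofs are in Appendices B to D.

**i) A tie can be broken at no cost.** Suppose that a policy is suboptimal in $M$ and ties with the optimum in $M'$. Some pair that it visits has then been improved. If the divergence at that pair is finite, the improvement has not reached the extreme of the model, so it can be pushed slightly further. This produces a confusing MDP with almost the same divergence.

**ii) Validity is certified uniformly.** Constraint (1) bounds the probability of returning an invalid mask by $e^{-\ell_m}$, for every MDP and every level. Invalid masks therefore cost at most $\varepsilon$ over the whole run.

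**iii) Purity is certified for free.** Purity is needed only in the limit at a fixed MDP. It is checked by sampling the retained policies heavily, which costs nothing when the mask is correct.

**iv) Restarts are rarely felt.** For a given $T$, the random shift makes a restart at a time comparable to $T$ unlikely.

### 5.4 Discussion on Regret Bounds

**A concrete instance.** In the usual model with rewards in $[0,1]$, take for Base the algorithm of Zhang et al. (2024), made anytime by doubling. The result has regret $\tilde O(\sqrt{SAH^3T})$ for all $T$ and $(c(M)+o(1))\log T$ on every $M$. Any later improvement of the worst-case bound transfers through Corollary 1.

**Other bounds are inherited.** A valid mask preserves $V^*_M$, as well as the gaps and conditional variances of the retained pairs. Theorem 3 therefore also applies to variance-dependent bounds such as those of Zanette and Brunskill (2019). Their additive lower-order terms are multiplied by at most $1+\varepsilon\sqrt{\log T}$.

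## 6 A Conflict in Average-Reward MDPs

Without resets, moving between two optimal behaviors can itself cost regret. Consider states $(i,b)\in\{1,2\}\times\{0,1\}$, initial state $(1,0)$, and two actions with known rewards.

* *Stay* earns $(2+b)/3$ and leads to $(i,b')$ with $b'\sim\mathrm{Bernoulli}(p_i)$.
* *Move* earns $0$ and leads to $(3-i,b')$ with $b'\sim\mathrm{Bernoulli}(1/2)$.

Call this communicating MDP $M_p$, and let $M_0$ have $p=(1/2,1/2)$. Regret after $T$ steps is measured against $T$ times the optimal gain.

**Proposition 2 (No simultaneous optimality).** *No change to the transitions of the move actions raises the optimal gain of $M_0$, so its Graves–Lai constant is zero. Suppose that an algorithm has regret at most $C\sqrt T$ for all $T$ and all $p\in[1/2,3/4]^2$. Then its regret on $M_0$ is at least $\frac13\lfloor\log T/\log\rho\rfloor$, where $\rho=\lfloor(512C)^2\rfloor+2$.*

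The hypothesis can be met. The family is a two-armed bandit with switching costs, on which phased elimination (Auer and Ortner, 2010) with doubling has regret $O(\sqrt T)$. A related limitation of sparse restarts appears in Besson and Kaufmann (2018).

## 7 Concluding Remarks

In episodic tabular reinforcement learning, instance optimality can be added to any algorithm with an asymptotically negligible effect on its worst-case bound. Our worst-case bounds hold for every $T$, but our instance-optimal bound is asymptotic, and its lower-order term can be very large. It remains open whether both guarantees can be combined with polynomial lower-order terms as in Wagenmaker and Foster (2023). We also leave open the Gaussian instances with an optimal mean reward exactly equal to $1$, where we attain $\bar c(M)$ but not necessarily $c(M)$.

## Appendix A. Standard Facts and the Lower Bound

We write $Pf$ for the expectation of $f$ under $P$.

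**Fact 1 (Telescoping identities).** With $f(r,x')=r+V^\pi_{M'}(x')$,
$$\Delta_M(\pi)=\sum_zd^\pi_M(z)\,\mathrm{gap}_M(z),\tag{2}$$
$$V^\pi_{M'}-V^\pi_M=\sum_zd^\pi_M(z)\,(P'_zf-P_zf),\tag{3}$$
$$\mathrm{KL}(M(\pi)\|M'(\pi))=\sum_zd^\pi_M(z)\,\mathrm{KL}(P_z\|P'_z).\tag{4}$$

**Fact 2 (Topology).** Under weak convergence, $\mathcal M$ is compact and metrizable, and the maps $M\mapsto M(\pi)$ and $M\mapsto\mathrm{gap}_M(z)$ are continuous. Hence each $\mathcal F(\mathcal C)$ is compact. KL divergence is jointly lower semicontinuous under weak convergence (Posner, 1975).

**Fact 3 (Csiszár, 1984).** Let $\hat q$ be the empirical law of $n$ independent draws from a law $Q$ on a finite set. For every closed convex set $K$ of laws, $\Pr(\hat q\in K)\le\exp(-n\inf_{q\in K}\mathrm{KL}(q\|Q))$.

**Fact 4 (Ville's inequality).** A nonnegative supermartingale satisfies $\Pr(\sup_kW_k\ge w)\le\mathbb EW_0/w$.

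**Proof of Proposition 1.** Let $M'\in\mathrm{Conf}(M)$. Every policy in $\Pi^*(M)$ has the same trajectory law in $M$ and $M'$, and is suboptimal in $M'$. Let $E$ be the event that at least half of the episodes use $\Pi^*(M)$. Consistency and Markov's inequality give $\Pr_M(E^c)+\Pr_{M'}(E)\le T^{-1+o(1)}$.

Let $n_\pi(T)$ count the plays of $\pi$. The Bretagnolle–Huber inequality $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ and the chain rule give
$$\sum_{\pi\notin\Pi^*(M)}\mathbb E_M[n_\pi(T)]\,\mathrm{KL}(M(\pi)\|M'(\pi))\ge(1-o(1))\log T.$$

Suppose that the limit inferior in the proposition is finite. Choose a subsequence that attains it and along which $\mathbb E_M[n_\pi(T)]/\log T\to\eta_\pi$ for every suboptimal $\pi$. Set $\eta_\pi=0$ on $\Pi^*(M)$. For every $\theta>0$, the vector $\eta+\theta\mathbf 1$ satisfies the constraint of each $M'\in\mathrm{Conf}(M)$. This is immediate if one of the divergences is infinite, and otherwise follows by passing to the limit above. Let $\theta\to0$. ∎

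## Appendix B. Proof of Theorem 2

Fix $M$, and abbreviate $\mathcal Z^*=\mathcal Z^*(M)$, $\Pi^*=\Pi^*(M)$ and $\mathcal F^*=\mathcal F(\mathcal C^*)$. Call an action *greedy* in an MDP if its gap there is zero.

**Lemma 1.** *The mask $\mathcal C^*$ is valid and pure for $M$.*

*Proof.* Let $(x,a)$ be deleted, and let $\pi_0$ be an optimal policy that reaches $x$. Suppose that $\mathrm{gap}_M(x,a)=0$. Follow $\pi_0$ before the layer of $x$, and act greedily from that layer on, choosing $a$ at $x$. By (2) this policy is optimal, so $(x,a)\in\mathcal Z^*$, a contradiction. Thus $\mathcal C^*$ is valid.

Every possible successor of a pair in $\mathcal Z^*$ is reached by an optimal policy. By induction on the layer, a policy in $\Pi_{\mathcal C^*}$ therefore plays only pairs in $\mathcal Z^*$. These have zero gap by (2), so the policy is optimal. ∎

**Lemma 2 (Breaking ties).** *Let $M$ be regular. Let $\eta$ have positive entries and satisfy $I_\eta(M,\cdot)\ge1$ on $\mathrm{Conf}(M)$. Then $I_\eta(M,M')\ge1$ for every $M'\in\mathcal F^*$ that agrees with $M$ on $\mathcal Z^*$.*

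*Proof.* We may assume that $I_\eta(M,M')<\infty$ and $M'\notin\mathrm{Conf}(M)$. Policies in $\Pi^*$ have the same law in both MDPs. Hence $V^*_{M'}=V^*_M$, and they are optimal in $M'$.

Choose a deleted pair $(x,a)$ with $\mathrm{gap}_{M'}(x,a)=0$, and a policy $\pi_0\in\Pi^*$ that reaches $x$. Let $\pi$ follow $\pi_0$ before the layer of $x$ and act greedily for $M'$ from that layer on, with $\pi(x)=a$. It plays $(x,a)$ with positive probability in both MDPs. By (2) and Lemma 1,
$$V^\pi_M<V^*_M=V^\pi_{M'}.\tag{5}$$

Put $f(r,x')=r+V^\pi_{M'}(x')$. We will find a pair $z\notin\mathcal Z^*$ with $d^\pi_{M'}(z)>0$, and admissible laws $Q_s$ at $z$ for $s\in(0,1)$, such that
$$Q_sf>P'_zf,\qquad\limsup_{s\to0}\mathrm{KL}(P_z\|Q_s)\le\mathrm{KL}(P_z\|P'_z).\tag{6}$$

*Bounded rewards.* By (3) and (5), some $z$ has $d^\pi_M(z)>0$ and $P'_zf>P_zf$. In particular $z\notin\mathcal Z^*$. Since $\eta_\pi>0$, the divergence $\mathrm{KL}(M(\pi)\|M'(\pi))$ is finite. Hence $d^\pi_{M'}(z)>0$ and $P_z\ll P'_z$.

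If $f$ were constant $P'_z$-almost surely, we would have $P_zf=P'_zf$. So there is an admissible outcome $o$ with $f(o)>P'_zf$. Take $Q_s=(1-s)P'_z+s\delta_o$. If the class requires independence, take instead the product of the two marginals of this law. Since $f$ is additive, both choices give
$$Q_sf=(1-s)P'_zf+sf(o).$$
Both also satisfy $Q_s\ge(1-s)^2P'_z$ as measures. This proves (6).

*Gaussian rewards.* Take $z=(x,a)$, and let $y$ maximize $V^*_{M'}$ over the next layer. On that layer $V^\pi_{M'}=V^*_{M'}$. The policy $\pi_0$ is optimal in $M'$ and reaches $x$, so regularity gives
$$P'_zf=V^*_{M'}(x)=Q^*_{M'}(x,\pi_0(x))<1+V^*_{M'}(y).$$
Obtain $Q_s$ from $P'_z$ by changing its mean reward to $(1-s)\mu'_z+s$ and mixing its transition law with $\delta_y$ at weight $s$. Then (6) holds.

In either case, let $M^s$ be $M'$ with $P'_z$ replaced by $Q_s$. Values in later layers do not change, so (3) and (5) give
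$$V^\pi_{M^s}=V^*_M+d^\pi_{M'}(z)(Q_sf-P'_zf)>V^*_M.$$
Thus $M^s\in\mathrm{Conf}(M)$. By (4) and (6), $1\le\limsup_{s\to0}I_\eta(M,M^s)\le I_\eta(M,M')$. ∎

**Proof of Theorem 2.** *The inequalities.* We saw in Appendix A that $\mathrm{Conf}(M)\subseteq\mathrm{Alt}(M)$. If $\mathcal C^*$ is valid for $M'$, a greedy policy of $M'$ lies in $\Pi_{\mathcal C^*}\subseteq\Pi^*$. Hence $\mathrm{Alt}(M)\subseteq\mathcal F^*$.

*Finiteness.* If $I_{\mathbf 1}(M,M')=0$, then $M'$ agrees with $M$ at every pair reachable in $M$. The gaps then agree at these pairs, so $M'\notin\mathcal F^*$ by Lemma 1. The lower semicontinuous function $I_{\mathbf 1}(M,\cdot)$ is therefore bounded away from zero on the compact set $\mathcal F^*$, and a multiple of $\mathbf 1$ is feasible.

*Equality.* Let $M$ be regular, let $\eta$ be feasible for $c(M)$, and let $\theta>0$. Put
$$\eta^{(n)}=(1+\theta)(\eta+\theta\mathbf 1)+n\mathbf 1_{\Pi^*}.$$
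The sets $\{M'\in\mathcal F^*:I_{\eta^{(n)}}(M,M')\le1\}$ are compact and decrease with $n$. A point of their intersection would have zero divergence on every policy of $\Pi^*$, and so would agree with $M$ on $\mathcal Z^*$. Lemma 2, applied to $\eta+\theta\mathbf 1$, would then give $I_{\eta^{(n)}}\ge1+\theta$ at that point, a contradiction.

So one of these sets is empty, and the corresponding $\eta^{(n)}$ is feasible for $\bar c(M)$. Its cost does not depend on $n$, and tends to the cost of $\eta$ as $\theta\to0$. Hence $\bar c(M)\le c(M)$. ∎

## Appendix C. Results Valid for Any Base Algorithm

**Lemma 3 (One trial).** *Run a trial of level $m$ on $M$.*

*(a) For every $m$, a mask that is invalid for $M$ is returned with probability at most $e^{-\ell_m}$.*

*(b) For all $m$ large enough, depending on $M$, the same holds for a mask that is not pure.*

*(c) As $m\to\infty$, the trial returns $\mathcal C^*$ with probability tending to one, and its expected regret is at most $(\bar c(M)+o(1))\ell_m$.*

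*Proof.* In both reward models, the return of an episode is sub-Gaussian with variance proxy $\sigma^2=2H^2$.

(a) Condition on the pilot, and suppose that the trial reaches the replication with an invalid proposal. Then (1) applies with $M'=M$. The replication samples are independent across policies, and total variation balls are closed and convex. Fact 3 bounds the probability that the replication succeeds by $e^{-\ell_m}$.

(b) By (a), we may assume that the mask is valid. It then allows an optimal policy $\pi'$ and a suboptimal policy $\pi$. For the mask to be returned, both must lie in $\hat\Pi$. Both are then replayed $m\ell_m$ times, and their new average returns must differ by at most $3/m$. For $m\ge6/\Delta_M(\pi)$, this has conditional probability at most
$$\exp\big(-m\ell_m\Delta_M(\pi)^2/(16\sigma^2)\big),$$
which is at most $e^{-\ell_m}$ for large $m$.

(c) Call a sample from $\pi$ *accurate* if its empirical rounded law is within $1/(2m)$ of $M_m(\pi)$ and its average return is within $m^{-2}$ of $V^\pi_M$. With $n$ trajectories, the expected squared total variation error is at most $J_m/(4n)$, and the variance of the average return is at most $\sigma^2/n$. So a sample of size at least $n_m$ is accurate with probability $1-O(m^{-2})$.

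Let $G_m$ be the event that all pilot samples are accurate and that the pairs seen in the pilot trajectories of optimal policies are exactly $\mathcal Z^*$. Then $\Pr(G_m^c)=O(m^{-2})$. On $G_m$ we have $|\hat\Delta_\pi-\Delta_M(\pi)|\le2m^{-2}$. For large $m$ it follows that $\hat\Pi=\Pi^*$ and $\hat{\mathcal C}=\mathcal C^*$. By Lemma 1, the trial does not abstain at the proposal.

*Feasibility.* Fix $\theta>0$. Choose $\eta$ with cost at most $\bar c(M)+\theta$ and with $I_\eta(M,\cdot)>1$ on $\mathcal F^*$. Let $\eta^m$ equal $m$ on $\Pi^*$, and equal $\eta$ rounded up to the grid elsewhere. For large $m$ it lies in the grid and $\eta^m\ge\eta$.

We claim that for large $m$, the vector $\eta^m$ satisfies (1) throughout $G_m$. Otherwise, along a subsequence, there are MDPs $M^{(m)}\in\mathcal F^*$ and laws $q^m_\pi$ within $3/(2m)$ of $M_m(\pi)$ such that
$$\sum_\pi\eta_\pi\,\mathrm{KL}\big(q^m_\pi\,\|\,M^{(m)}_m(\pi)\big)<1.$$
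By compactness we may assume that $M^{(m)}\to M'\in\mathcal F^*$. The rounding maps converge to the identity uniformly on bounded sets. Therefore $q^m_\pi\to M(\pi)$ and $M^{(m)}_m(\pi)\to M'(\pi)$ weakly. Fact 2 gives $I_\eta(M,M')\le1$, a contradiction.

*Success.* On $G_m$ the trial thus reaches the replication, where each policy is played at least $\ell_m/m=n_m$ times. All new samples are accurate with conditional probability $1-O(m^{-2})$, and then $\mathcal C^*$ is returned.

*Cost.* All weights are at most $m$. On $G_m$, the chosen allocation $\hat\eta$ therefore satisfies
$$\sum_\pi\hat\eta_\pi\Delta_M(\pi)\le\sum_\pi\eta^m_\pi\Delta_M(\pi)+\frac{4|\Pi|}m\le\bar c(M)+\theta+o(1).$$
The pilot costs at most $H|\Pi|n_m=o(\ell_m)$. Replication on $G_m^c$ contributes at most $H|\Pi|m\ell_m\Pr(G_m^c)=o(\ell_m)$. Since $\theta$ is arbitrary, (c) follows. ∎

We regard the trials as an infinite independent sequence, generated in advance and independent of $U$ and of the episodes of Base. Let $\kappa(\gamma)$ be the first $k$ with $L_{\mathcal C^*}(k)\ge\gamma$.

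**Lemma 4 (Scores).** *There is a constant $C_M$ such that the following hold.*

*(a) If $\mathcal C$ is invalid for $M$, then $\Pr(\sup_kL_{\mathcal C}(k)\ge\gamma)\le e^{-\gamma}$.*

*(b) If $\mathcal C$ is not pure for $M$, then $\Pr(\sup_kL_{\mathcal C}(k)\ge\gamma)\le C_Me^{-\gamma}$.*

*(c) For all $k$, $\Pr(L_{\mathcal C^*}(k)<k)\le C_Me^{-k/8}$.*

*(d) As $\gamma\to\infty$, the first $\kappa(\gamma)$ trials have expected regret at most $(\bar c(M)+o(1))\gamma$.*

*Proof.* Write $\lambda_i=\ell_{m_i}$.

(a, b) If trial $i$ returns $\mathcal C$ with probability at most $e^{-\lambda_i}$, the exponential of the score increment has mean at most $(1+1)/2=1$. For an invalid mask, $e^{L_{\mathcal C}}$ is therefore a supermartingale, and Fact 4 gives (a). For a mask that is not pure, it is a supermartingale after a deterministic number of trials, during which it is bounded. This gives (b).

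(c) Choose $i_0$ so that every later trial returns $\mathcal C^*$ with probability at least $3/4$ and has $\lambda_i\ge4$. By Hoeffding's inequality, at least half of trials $i_0+1,\dots,k$ return $\mathcal C^*$, except with probability $e^{-(k-i_0)/8}$. In that case
$$L_{\mathcal C^*}(k)\ge2(k-i_0)-k\log2\ge k\qquad\text{for }k\ge7i_0.$$
Smaller $k$ are absorbed in $C_M$.

(d) Fix $\theta\in(0,1/4)$, and let $C$ be a sufficiently large constant independent of $\gamma$. By Lemma 3(c), for all large $i$, trial $i$ has expected regret at most $(\bar c(M)+\theta)\lambda_i$ and raises $L_{\mathcal C^*}$ by at least $(1-\theta)\lambda_i$ in expectation.

Let $\kappa_n=\min(\kappa(\gamma),n)$ and $\Lambda_n=\mathbb E\sum_{i\le\kappa_n}\lambda_i$. The event $\{\kappa_n\ge i\}$ is independent of trial $i$, so
$$(1-\theta)\Lambda_n-C\le\mathbb EL_{\mathcal C^*}(\kappa_n)\le\gamma+\mathbb E\lambda_{\kappa_n}.$$
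Moreover $\lambda_k\le N_1k^{1/3}\le\theta\sum_{i\le k}\lambda_i+C$. Hence $\Lambda_n\le(\gamma+2C)/(1-2\theta)$.

By the same independence, the first $\kappa_n$ trials have expected regret at most $(\bar c(M)+\theta)\Lambda_n+C$. Let $n\to\infty$ by monotone convergence, then $\gamma\to\infty$, then $\theta\to0$. ∎

## Appendix D. Regret Analysis of Prune(Base)

Number the episodes played by Base consecutively across epochs. Let $J$ be the epoch containing the $T$-th of them, so that $\tau_J\le T<\tau_{J+1}$. Each episode contributes nonnegative regret. It therefore suffices to bound the regret of the first $T$ episodes of Base and of the trials that precede them.

**Proof of Theorem 3.** We bound three contributions.

*Trials.* At most $k_J$ trials are run. Their regret is at most $HN_1k_J^{4/3}\le\varepsilon\log^2T$.

*Invalid masks.* Epoch $0$ deletes nothing. Given $U$, Lemma 4(a) shows that epoch $j\ge1$ uses an invalid mask with probability at most $|\mathfrak C|e^{-\gamma_j}$. That epoch has at most $\tau_{j+1}$ episodes of Base. The total contribution is at most
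$$\sum_{j\ge1}H\tau_{j+1}|\mathfrak C|e^{-\gamma_j}=\sum_{j\ge1}\varepsilon2^{-j}=\varepsilon.$$

*Valid masks.* Condition on $U$ and on all trials. This fixes the masks and the epoch lengths, and leaves each copy of Base with fresh data. A valid mask preserves the optimal value, so these epochs contribute at most
$$B(T)+\sum_{j\ge1:\ \tau_j\le T}B(\tau_j).$$
The expected number of indices $j\ge1$ with $\tau_j\le t$ is $\mathbb E\lfloor\phi(t)+U\rfloor=\phi(t)$. The sum therefore has expectation $\int_1^TB(t)\phi'(t)\,dt$, which is the integral in the theorem. ∎

**Proof of Theorem 4.** Condition on $U$. All estimates below are uniform in $U$.

*Trials.* We have $\sqrt{1+\log\tau_{J+1}}\le\sqrt{1+\log T}+1/\varepsilon$ and $J\le\phi(T)+1$. Hence $\gamma_J=(1+o(1))\log T$. The thresholds increase with $j$, so at most $\kappa(\gamma_J)$ trials have been run. By Lemma 4(d), their expected regret is at most $(\bar c(M)+o(1))\log T$.

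*Epochs in which no score reaches the threshold.* In such an epoch $L_{\mathcal C^*}(k_j)<\gamma_j$. Since $\log\tau_j=\Theta(j^2)$, we have $\gamma_j=\Theta(j^2)$ and $k_j=\Theta(j^3)$. By Lemma 4(c), this event has probability $e^{-\Omega(j^3)}$ for large $j$. The regret of Base in the epoch is at most $H\tau_{j+1}=e^{O(j^2)}$, so the sum over $j$ is finite.

*Other epochs.* A pure mask gives zero regret. By Lemma 4(b), the remaining masks contribute at most $\sum_{j\ge1}C_MH\tau_{j+1}|\mathfrak C|e^{-\gamma_j}=C_M\varepsilon$.

Adding the three contributions proves the theorem. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 1, Remark 1 and the inequality $1+\log^2T\le3\sqrt T$.

For (ii), let Base have worst-case regret at most $\mathfrak M_T+\varepsilon$ after $T$ episodes. Use a single epoch, with threshold $\gamma=\log(|\mathfrak C|HT/\varepsilon)$ and trial budget $\lfloor(\varepsilon\log^2T/(HN_1))^{3/4}\rfloor$. On every MDP, the trials cost at most $\varepsilon\log^2T$, invalid masks at most $\varepsilon$, and valid masks at most $\mathfrak M_T+\varepsilon$.

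On a fixed $M$, Lemma 4(d) bounds the cost of the trials by $(\bar c(M)+o(1))\log T$. By Lemma 4(c), no score reaches $\gamma$ with probability at most $\exp(-\Omega(\log^{3/2}T))$, which contributes $o(1)$. By Lemma 4(b), masks that reach $\gamma$ without being pure contribute $O(1)$. Theorem 2 completes the proof. ∎

## Appendix E. Proof of Proposition 2

Let $h(i,b)=b/3$. In $M_0$, the reward plus the expected change in $h$ equals $5/6$ for every stay action. For a move action it is at most $1/3$, whatever its transition law. By telescoping, no change to the move actions gives a gain above $5/6$, which staying attains. This proves the first claim.

Write $(i_n,b_n)$ for the state at step $n$. We claim that for every integer $t\ge1$, the algorithm run on $M_0$ moves at some step in $[t,\rho t)$ with probability greater than $1/2$.

Suppose not. Then for one of the two components, say component $1$, the event $G=\{i_n=1\text{ for all }t\le n\le\rho t\}$ has $\Pr_0(G)\ge1/4$. Let $\Pr_\delta$ refer to $p=(1/2,1/2+\delta)$ with $\delta=1/(4\sqrt t)$. Let $R$ be the likelihood ratio of $\Pr_0$ to $\Pr_\delta$ for the first $t-1$ transitions. Each transition multiplies its second moment by at most $(1-4\delta^2)^{-1}$, so
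$$\mathbb E_\delta R^2\le\big(1-\tfrac1{4t}\big)^{-t}\le\tfrac43.$$
On $G$, the later transitions up to step $\rho t$ have the same law in both MDPs. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\Pr\nolimits_0(G)=\mathbb E_\delta[R\,\mathbf 1_G]\le\sqrt{\tfrac43\Pr\nolimits_\delta(G)},$$
and so $\Pr_\delta(G)\ge3/64$.

Under $\Pr_\delta$, staying in component $2$ has gain $5/6+\delta/3$. The reward at step $n$ is at most $(2+b_n)/3$, with $b_1=0$ and $\mathbb E_\delta b_{n+1}\le1/2+\delta\Pr_\delta(i_n=2)$. The regret after $\rho t$ steps is therefore at least
$$\frac\delta3\sum_{n<\rho t}\Pr\nolimits_\delta(i_n=1)\ge\frac\delta3(\rho-1)t\cdot\frac3{64}\ge\frac{\sqrt\rho}{512}\sqrt{\rho t}>C\sqrt{\rho t}.$$
This contradicts the hypothesis and proves the claim.

Applying the claim with $t=1,\rho,\rho^2,\dots$ shows that the expected number of moves by step $T$ on $M_0$ is at least $\frac12\lfloor\log T/\log\rho\rfloor$. On $M_0$ we have $\mathbb Eb_n\le1/2$ for all $n$, and each move forfeits a reward of at least $2/3$. The regret is therefore at least $\frac13\lfloor\log T/\log\rho\rfloor$. ∎
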